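\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Null}{\mathcal{N}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{Tree-Correlated Matrices Need Asymptotically Fewer Measurements than i.i.d.\ Gaussian Matrices for $J$-Minimization with Monotonic Elasticity at Most $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many linear measurements are needed to recover every $K$-sparse vector in $\R^N$ by minimizing $J(\bv x)=\sum_i f(x_i)$. Here $f$ is a sparsity promoting function whose elasticity $xf'(x)/f(x)$ is monotonic and has supremum $p\in(0,1)$. The results are asymptotic: $p$ is fixed, $K\to\infty$ and $N/K\to\infty$. As a benchmark, we compute the sharp threshold $c_G(p)K\ln(N/K)$ for matrices with i.i.d.\ Gaussian entries. The main result is that this threshold is not optimal for any $p\le 1/2$. We construct coherent random matrices, with columns correlated along a tree, that recover all $K$-sparse vectors with a strictly smaller leading constant. As $p\to0$ one has $c_G(p)/p\to1.763\ldots$, whereas the constant $1.608\,p$ suffices for tree matrices for all sufficiently small $p$. No matrix achieves a constant below $0.372\,p$.
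\end{abstract}
\end{frontmatter}

\section{Introduction}
\subsection{Overview}
Let $\bv x\in\R^N$ have at most $K$ nonzero entries, and let $\bv y=\bv{\Phi x}$ with $\bv\Phi\in\R^{M\times N}$. The method of $J$-minimization estimates $\bv x$ by solving
\[
P_f:\qquad \min_{\bv u\in\R^N}\ J(\bv u)=\sum_{i=1}^N f(u_i)\quad\text{s.t.}\quad \bv{\Phi u}=\bv y,
\]
where $f$ is even, and is increasing and concave on $[0,\infty)$.

Mukhopadhyay~\cite{Muk} analyzed $P_f$ through the null space property (NSP) and the restricted isometry property (RIP). His bounds are explicit when the \emph{elasticity} $\psi(x)=xf'(x)/f(x)$ is monotonic. This class contains $|x|^p$, the Lorentzian $\ln(1+|x|^p)$, the concave exponential $1-e^{-|x|^p}$, and the continuous mixed norms with largest exponent $p$. Each of them has maximum elasticity $p$. In \cite[Section~4]{Muk} the RIP conditions are turned into a sufficient number of i.i.d.\ Gaussian measurements, which exceeds $80K\ln(N/K)$ however small $p$ is.

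Such a count could be improved by a sharper analysis of Gaussian matrices or by a better choice of matrix. We find where the first kind of improvement ends, and show that the second kind goes further.

\subsection{Relevant literature on the number of measurements}
Gribonval and Nielsen~\cite{GN} characterized exact recovery by $P_f$ through the NSP and compared different functions $f$. RIP bounds on the null space constant were given in~\cite{Yang} for $|x|^p$ and in~\cite{Muk} for general $f$.

For $l_1$ minimization with Gaussian matrices, Donoho and Tanner~\cite{DT09} found the threshold $2eK\ln(N/K)$ for uniform recovery in the limit of strong undersampling. For $l_p$ minimization, Chartrand and Staneva~\cite{CS} showed that a number of Gaussian measurements of order $K+pK\ln(N/K)$ suffices. Foucart, Pajor, Rauhut and Ullrich~\cite[Lemma~2.4]{FPRU} proved that, for even $K$, every matrix needs $M\ge\frac{pK}{2\ln9}\ln\frac{N}{2K}$, where $\frac1{2\ln 9}=0.227\ldots$. Thus Gaussian matrices have the optimal order, and what is at issue is the leading constant. Bounds on the Gaussian $l_p$ thresholds for $K$ proportional to $N$ appear in~\cite{WXT,Sto}.

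Designed matrices are known to beat i.i.d.\ matrices in other settings. Cyclic polytopes do so for nonnegative signals~\cite{DT05}. Spatial coupling does so for message passing on random signals with a known prior~\cite{Krz,DJM}. We know of no such result for $l_p$ minimization, with $p$ fixed, when all signed $K$-sparse vectors must be recovered and $K,N/K\to\infty$.

This leads to three questions about functions with monotonic elasticity:
\begin{enumerate}
\item How does the Gaussian threshold depend on the maximum elasticity?
\item Can another matrix have a smaller leading constant?
\item How much can any matrix gain?
\end{enumerate}

\subsection{Contribution and Organization}
Our main contribution is a positive answer to the second question for every maximum elasticity $p\le1/2$, as $K,N/K\to\infty$.

Section~\ref{sec:prelim} fixes notation and defines tree matrices. Section~\ref{sec:tree} proves a sufficient condition for recovery with these matrices. Section~\ref{sec:thresholds} determines the Gaussian benchmark (Theorem~\ref{thm:gauss}) and shows that tree matrices beat it (Theorem~\ref{thm:main}). The saving exceeds $8.8\%$ for small $p$. The third question is answered only in part: Proposition~\ref{prop:all} raises the constant $0.227$ of~\cite{FPRU} to $0.372$. The longer proofs are in the appendices.

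Several ingredients are borrowed. Gaussian variables correlated along a tree are those of Derrida's generalized random energy model~\cite{Der}. The functional in Lemma~\ref{lem:key} resembles the Crisanti--Sommers functional~\cite{CrS}, although no result on spin glasses is used. The Gaussian lower bound combines a second moment estimate with concentration, following Frieze~\cite{Fri}. It then uses a greedy approximation of the kind found in matching pursuit~\cite{MZ} and in sparse regression codes~\cite{VST}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
The null space of $\bv\Phi$ is $\Null(\bv\Phi)$, and its columns are $\bv\phi_i$. The vector $\bv z_S$ agrees with $\bv z$ on $S$ and vanishes elsewhere. We write $\|\bv z\|_p^p=\sum_i|z_i|^p$ and
\[
\Lambda=\ln(N/K).
\]
Unless stated otherwise, limits are taken as $K\to\infty$ and $N/K\to\infty$, with $p$ and all parameters other than $M$ fixed. Implied constants may depend on the fixed parameters. The abbreviation w.h.p.\ means with probability tending to one.

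For $p\in(0,1)$ put
\[
r=\frac p{2-p},\qquad \chi=r^{1+r}(1-r)^{1-r},\qquad I(\rho)=\rho-1-\ln\rho .
\]
Note that $(1+r)p/2=r$ and $(1+r)(1-p/2)=1$. On $(0,1)$ the function $\rho^r$ increases from $0$ to $1$, while $I$ decreases from $\infty$ to $0$. We may therefore define $\rho_p\in(0,1)$, $h_p$ and $c_G(p)$ by
\begin{equation}\label{eq:cG}
\rho_p^{\,r}=\chi I(\rho_p),\qquad h_p=I(\rho_p),\qquad c_G(p)=2/h_p .
\end{equation}
For $A,D>0$, differentiation gives
\begin{equation}\label{eq:max}
\max_{x\ge0}\Big(\frac2pAx^p-Dx^2\Big)=\frac1rA^{1+r}D^{-r},
\quad\text{attained only at } x=(A/D)^{1/(2-p)} .
\end{equation}

\subsection{Definitions}
\begin{define}[\cite{Muk}]
A \emph{sparsity promoting function} is an even continuous function $f$ with $f(0)=0$ that is strictly increasing, concave and differentiable on $(0,\infty)$. Its \emph{maximum elasticity} is $L_\psi=\sup_{x>0}\psi(x)$.
\end{define}
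\begin{define}
We say that $P_f$ \emph{succeeds} for $\bv\Phi$ if every $K$-sparse $\bv x$ is the unique solution of $P_f$ with $\bv y=\bv{\Phi x}$. Otherwise $P_f$ \emph{fails}.
\end{define}

\subsection{Two useful lemmas}
The first lemma reduces the problem to $|x|^p$. Part 1 is due to Gribonval and Nielsen~\cite{GN}. Part 2 is the rescaling argument used by Chen and Gu~\cite{CG} for $p=1$.

\begin{lem}\label{lem:reduce}
Let $f$ be a sparsity promoting function and let $p\in(0,1)$.
\begin{enumerate}
\item Suppose $L_\psi\le p$. If $\|\bv z_S\|_p^p<\|\bv z_{S^c}\|_p^p$ for all nonzero $\bv z\in\Null(\bv\Phi)$ and all $|S|=K$, then $P_f$ succeeds.
\item Suppose $\psi$ is monotonic and $L_\psi=p$. If $\|\bv z_S\|_p^p>\|\bv z_{S^c}\|_p^p$ for some $\bv z\in\Null(\bv\Phi)$ and $|S|\le K$, then $P_f$ fails.
\end{enumerate}
\end{lem}
\begin{proof}
For part 1, let $S$ index the $K$ largest magnitudes of a nonzero null vector $\bv z$. Let $\mu$ be the smallest of these, which is positive by the hypothesis. Since $f(x)/x^p$ is nonincreasing,
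\[
J(\bv z_S)\le f(\mu)\mu^{-p}\|\bv z_S\|_p^p<f(\mu)\mu^{-p}\|\bv z_{S^c}\|_p^p\le J(\bv z_{S^c}).
\]
Hence $J(\bv z_T)<J(\bv z_{T^c})$ whenever $|T|\le K$. Subadditivity of $f$ gives $J(\bv x+\bv z)>J(\bv x)$ for all $K$-sparse $\bv x$.

For part 2, note that $\psi(\lambda)\to p$ as $\lambda$ tends to one of the endpoints $0,\infty$. In that limit $f(\lambda y)/f(\lambda)=\exp\int_1^y\psi(\lambda t)\,dt/t\to y^p$ for each $y>0$. Thus $J(\lambda\bv z_S)>J(-\lambda\bv z_{S^c})$ for some $\lambda$, and these two vectors have the same measurements.
\end{proof}

The second lemma collects standard Gaussian facts; see~\cite{FR,DZ}.
\begin{lem}\label{lem:facts}
\begin{enumerate}
\item Let $a\ge b$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$.
\item A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t>0$ with probability at most $2e^{-t^2/2}$.
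\item If $\bv\xi\sim N(\bv0,\bv I_M/M)$ and $\rho\in(0,1)$ is fixed, then $\PP(\|\bv\xi\|_2^2\le\rho)=e^{-MI(\rho)/2+o(M)}$ as $M\to\infty$.
\item The maximum $G$ of $d$ independent standard normal variables satisfies $\E G\sim\sqrt{2\ln d}$ and $\E G^4=O(\ln^2d)$ as $d\to\infty$.
\end{enumerate}
\end{lem}

\subsection{Tree matrices}
\begin{define}
A \emph{profile of depth $n$} is a list of positive numbers $(v_j,\beta_j)_{j=1}^n$ such that
\[
\beta_1+\dots+\beta_n=1,\qquad v_1/\beta_1\ge v_2/\beta_2\ge\dots\ge v_n/\beta_n .
\]
Put $d_j=\lceil(N/K)^{\beta_j}\rceil$. Form a forest with $Kd_1$ nodes at level $1$, in which each node at level $j-1$ has $d_j$ children, for $2\le j\le n$. Label its first $N$ leaves by $1,\dots,N$. Attach independent vectors $\bv\xi_\alpha\sim N(\bv0,\bv I_M/M)$ to the nodes $\alpha$. The \emph{tree matrix} $\bv\Phi$ has columns
\[
\bv\phi_i=\sum_{j=1}^n\sqrt{v_j}\;\bv\xi_{\alpha_j(i)},
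\]
where $\alpha_j(i)$ is the ancestor of leaf $i$ at level $j$, and $\alpha_n(i)=i$.
\end{define}
The profile $n=1$, $v_1=\beta_1=1$ gives the i.i.d.\ Gaussian matrix. For a given $p$ we set
\[
\eta_j=v_j^{p/2}\beta_j^{1-p/2},\qquad \eta=\eta_1+\dots+\eta_n .
\]
For a node $\alpha$ at level $j$ we write $v_\alpha,\beta_\alpha,\eta_\alpha$ for $v_j,\beta_j,\eta_j$, and we write $i\preceq\alpha$ if $\alpha_j(i)=\alpha$. If $\bv\Gamma$ is the matrix with columns $\bv\xi_\alpha$, then
\begin{equation}\label{eq:lift}
\bv{\Phi z}=\bv{\Gamma w},\qquad w_\alpha=\sqrt{v_\alpha}\sum_{i\preceq\alpha}z_i .
\end{equation}

\section{Recovery condition for tree matrices}\label{sec:tree}
Our main tool is an inequality for the null vectors of $\bv\Gamma$. It involves weights on the nodes, which may be chosen after seeing the null vector.

\begin{lem}\label{lem:key}
Fix a profile, $p,\delta\in(0,1)$ and $h,C>0$, and let $M\ge2K\Lambda/h$. Then w.h.p.\ the following holds for all $\bv w\in\Null(\bv\Gamma)$ and all weights $\pi_\alpha\in[0,1]$. Suppose that
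\begin{enumerate}
\item no node has a larger weight than its parent;
\item $\sum_\alpha\pi_\alpha\le CK$, and $|w_\alpha|^p\le C\pi_\alpha$ whenever $\pi_\alpha<1$;
\item the function $B(t)=\frac1K\sum_{\alpha:\,0<\pi_\alpha\le t}w_\alpha^2/\pi_\alpha$ satisfies $B(1)=1$.
\end{enumerate}
Then
\begin{equation}\label{eq:key}
\int_0^1\ln\frac1{B(t)+\delta}\,dt\le\frac hK\sum_\alpha\beta_\alpha\pi_\alpha+\delta .
\end{equation}
\end{lem}
\begin{proof}
See \ref{app:key}.
\end{proof}

A suitable choice of weights reduces the NSP to a low-dimensional inequality. For $\theta\in(0,1)$ define
\[
Q=\chi(1-\theta)\theta^{-r},\qquad W=\ln\frac1\theta+\frac{(1-r)(1-\theta)}r .
\]
For $0\le k<n$ define
\begin{equation}\label{eq:V}
V_k=1-\frac12\sum_{j\le k}\beta_j+Q\max_{x\ge0}\Big\{\frac2p\eta x^p-v_nx^2-\sum_{k<j<n}\ \min_{0\le y\le x}\Big(v_j(x-y)^2+\frac2p\eta_jy^p\Big)\Big\},
\end{equation}
and let $V=\max_kV_k$. The maximum over $x$ exists because the expression in braces is continuous and tends to $-\infty$.

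\begin{thm}\label{thm:tree}
Fix a profile, $p,\theta\in(0,1)$ and $c>2V/W$. Let $\bv\Phi$ be the tree matrix with $M\ge cK\Lambda$ rows. Then w.h.p.\ $P_f$ succeeds simultaneously for all sparsity promoting functions with $L_\psi\le p$.
\end{thm}
\begin{proof}
See \ref{app:tree}.
\end{proof}

\section{Measurement thresholds for functions with monotonic elasticity}\label{sec:thresholds}
We first determine the benchmark.

\begin{thm}\label{thm:gauss}
Let $f$ be a sparsity promoting function with monotonic elasticity and $L_\psi=p\in(0,1)$. Let $\bv\Phi$ have i.i.d.\ centered Gaussian entries, and fix $c>0$.
\begin{enumerate}
\item If $c>c_G(p)$ and $M\ge cK\Lambda$, then w.h.p.\ $P_f$ succeeds.
\item If $c<c_G(p)$ and $M\le cK\Lambda$, then w.h.p.\ $P_f$ fails.
\end{enumerate}
Moreover, $c_G(p)/p\to1/\Omega=1.7632\ldots$ as $p\to0$, where $\Omega e^\Omega=1$.
\end{thm}
\begin{proof}
At $\theta=\rho_p$, definition~\eqref{eq:cG} gives
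\begin{equation}\label{eq:atrho}
Q=\frac{1-\rho_p}{h_p},\qquad W=h_p+\frac{1-\rho_p}r=h_p\Big(1+\frac Qr\Big).
\end{equation}
For the profile $v_1=\beta_1=1$, identity~\eqref{eq:max} gives $V=1+Q/r$. Hence $2V/W=c_G(p)$, and part 1 follows from Theorem~\ref{thm:tree}. Part 2 is proved in \ref{app:gauss}.

For the limit, put $y=r\ln(1/\rho_p)$. Then \eqref{eq:cG} reads $e^{-y}=(\chi/r)(y-r(1-\rho_p))$. As $p\to0$ we have $\chi/r\to1$, so $y\to\Omega$ and $rh_p\to\Omega$. Finally, $2r/p\to1$.
\end{proof}

We now state the main result.

\begin{thm}\label{thm:main}
\begin{enumerate}
\item For every $p\in(0,1/2]$ there are a constant $c<c_G(p)$ and a profile of depth $2$ with the following property. For the tree matrix with $M\ge cK\Lambda$ rows, w.h.p.\ $P_f$ succeeds simultaneously for all sparsity promoting functions with $L_\psi\le p$.
\item There are $p_0>0$ and an integer $n$ such that, for every fixed $p\in(0,p_0]$, the same property holds with $c=1.608\,p$ and a profile of depth $n$.
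\end{enumerate}
\end{thm}
\begin{proof}
\emph{Part 1.} Take $\theta=\rho_p$. By Theorem~\ref{thm:tree} and~\eqref{eq:atrho}, it suffices to find a profile with $V<1+Q/r$.

We first show that $Q<1/2$. We have $r\le1/3$, and $\chi$ increases with $r$ because $\frac{d}{dr}\ln\chi=\frac1r+\ln\frac r{1-r}>0$. Therefore
\[
\chi I(1/18)\le\frac{2^{2/3}}9\,I(1/18)<0.35<18^{-1/3}\le18^{-r},
\]
so $\rho_p<1/18$. The function $I(\rho)-2(1-\rho)=3\rho-3-\ln\rho$ decreases on $(0,1/3)$ and is positive at $1/18$. Hence $h_p>2(1-\rho_p)$, that is, $Q<1/2$.

We can thus choose $\epsilon$ and $\beta$ with
\[
0<\epsilon<1-2Q,\qquad \frac{2Q\epsilon}{1-\epsilon}<\beta<\epsilon .
\]
Take $(v_1,v_2)=(\epsilon,1-\epsilon)$ and $(\beta_1,\beta_2)=(\beta,1-\beta)$. This is a profile, since $v_1/\beta_1>1>v_2/\beta_2$. H\"older's inequality gives $\eta\le1$. By~\eqref{eq:max} and Bernoulli's inequality,
\[
V_1\le1-\frac\beta2+\frac Qr(1-\epsilon)^{-r}\le1-\frac\beta2+\frac Qr+\frac{Q\epsilon}{1-\epsilon}<1+\frac Qr .
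\]
Next, $(V_0-1)/Q$ is the maximum over $0\le y\le x$ of
\[
\Big[\frac2p\eta_2x^p-v_2x^2\Big]+\Big[\frac2p\eta_1(x^p-y^p)-v_1(x-y)^2\Big].
\]
By~\eqref{eq:max}, the first bracket is at most $\beta_2/r$, with equality only if $x=\sqrt{\beta_2/v_2}>1$. Since $p<1$, we have $x^p-y^p\le(x-y)^p$, with strict inequality when $0<y<x$. So the second bracket is at most $\beta_1/r$, with equality only if $y=0$ and $x=\sqrt{\beta_1/v_1}<1$. The two equalities cannot hold together, and the maximum is attained. Hence $V_0<1+Q/r$.

\medskip\noindent
\emph{Part 2.} Put $A=8/5$ and $T=1/(2A)$, and fix $n$. Set
\[
\ell_j=\frac{(j-1)T}n,\qquad Z=\sum_{j=1}^ne^{\ell_j},\qquad \beta_j=\frac{e^{\ell_j}}Z,\qquad v_j=e^{-2\ell_j/p},\qquad \theta=A^{-1/r}.
\]
This defines a profile. As $p\to0$,
\[
\eta_j\to1/Z,\qquad 2Q/p\to A,\qquad pW/2\to1+\ln A .
\]

Fix $k$ and let $x$ be a maximizer in~\eqref{eq:V}. Consider any sequence $p\to0$ along which $x^p\to X\in[0,\infty]$. If $e^{\ell_j}<X$, then
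\[
Qv_jx^2/x^p=Qe^{-\ell_j}(x^pe^{-\ell_j})^{2/p-1}\to\infty .
\]
The maximum in~\eqref{eq:V} is nonnegative, as $x=0$ shows. Taking $j=n$ therefore gives $X\le e^{\ell_n}$.

Let $m$ be the number of indices $j>k$ with $e^{\ell_j}<X$. All of them are smaller than $n$, and $X\le e^{(k+m)T/n}$. For each such $j$, separating the cases $y\le x/2$ and $y>x/2$ gives
\[
Q\min_{0\le y\le x}\Big(v_j(x-y)^2+\frac2p\eta_jy^p\Big)\ge\min\Big\{\frac{Qv_jx^2}4,\ \frac{2Q}p\eta_j\Big(\frac x2\Big)^p\Big\}\to\frac{AX}Z .
\]
Since $T\le1$, we have $(n-m)e^{mT/n}\le n$, and so $(n-m)X\le ne^{kT/n}$. It follows that
\[
\limsup_{p\to0}V_k\le1-\frac{e^{kT/n}-1}{2(e^T-1)}+\frac{An}Z\,e^{kT/n}.
\]
As $n\to\infty$ we have $An/Z\to AT/(e^T-1)=1/(2(e^T-1))$. The right side then tends to $1+1/(2(e^T-1))$, uniformly in $k$. Consequently
\[
\limsup_{n\to\infty}\ \limsup_{p\to0}\ \frac{2V}{pW}\le\frac{1+\frac1{2(e^{5/16}-1)}}{1+\ln(8/5)}=1.6074\ldots<1.608 .
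\]
Choose $n$ large and then $p_0$ small, and apply Theorem~\ref{thm:tree}.
\end{proof}

The gain available to any matrix is bounded. The next proof is the volume argument of~\cite{FPRU}, applied to vectors of sparsity $4K/5$ in place of $K/2$.

\begin{prop}\label{prop:all}
Let $f$ be a sparsity promoting function with monotonic elasticity and $L_\psi=p\in(0,1)$. If $P_f$ succeeds for $\bv\Phi\in\R^{M\times N}$, then
\[
M\ge\Big(\frac3{5\ln5}-o(1)\Big)pK\Lambda,\qquad\text{where }\ \frac3{5\ln5}=0.372\ldots
\]
\end{prop}
\begin{proof}
On the range of $\bv\Phi$ define $D(\bv y)=\min\{\|\bv u\|_p^p:\bv{\Phi u}=\bv y\}$. This function is subadditive and $p$-homogeneous. By Lemma~\ref{lem:reduce}(2), $\|\bv z_S\|_p^p\le\|\bv z_{S^c}\|_p^p$ for all null vectors and all $|S|\le K$. Hence $D(\bv{\Phi x})=\|\bv x\|_p^p$ for every $K$-sparse $\bv x$.

Put $k=\lfloor4K/5\rfloor$ and $q=\lfloor N/k\rfloor$. Greedy selection gives a set of at least $2^{-k}q^{3k/4}$ words in $\{1,\dots,q\}^k$ with pairwise Hamming distance at least $k/4$. Encode each word as a $0/1$ vector with a single $1$ in each of $k$ blocks of length $q$.

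The difference of two such vectors has $s$ entries $\pm1$, where $k/2\le s\le2k$. The $D$-value of its image is $s$ if $s\le K$, and at least $K-(s-K)$ otherwise. In both cases it is at least $k/2$. So the open $D$-balls of radius $k/4$ around the images of the words are disjoint. They lie in the ball of radius $5k/4$ around $\bv0$. Comparing volumes in the range of $\bv\Phi$ gives $2^{-k}q^{3k/4}\le5^{M/p}$.
\end{proof}

We add four remarks.

\textbf{1)} As $p\to1$, equation~\eqref{eq:cG} gives $\rho_p\to1/e$ and $c_G(p)\to2e$, which is the $l_1$ constant of~\cite{DT09}. Also $c_G(1/2)\approx0.966$. The threshold depends on $f$ only through $L_\psi$. In particular, no analysis can lower the Gaussian count of~\cite{Muk} for the Lorentzian or the concave exponential below $(c_G(p)-o(1))K\Lambda$.

\textbf{2)} Since $1.608\,\Omega<0.912$, tree matrices save more than $8.8\%$ of the rows for all sufficiently small $p$. Near $p=1/2$ the saving given by our proof is positive but very small.

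\textbf{3)} Tree matrices of depth $n\ge2$ have poor restricted isometry constants. For fixed $u$, the sum of $u$ given sibling columns has squared norm at least $v_1u^2-o(1)$ w.h.p. A single given column has squared norm $\sum_jv_j+o(1)$. Taking $u$ large shows that, for any fixed $\delta<1$, w.h.p.\ no multiple of $\bv\Phi$ satisfies $\delta_{2K}\le\delta$.

\textbf{4)} Here is an informal explanation, which the proofs do not use. The null vector that defeats an i.i.d.\ matrix has $K$ equal entries followed by a geometrically decaying tail. Each tail column is selected to cancel part of the current residual. In a tree, part of that selection affects only the finer components of the column, and the tail becomes more expensive. A null vector can respond by placing its large entries on pairs of related columns, so that their shared components cancel. But there are fewer such supports, which is the term $-\frac12\sum_{j\le k}\beta_j$ in~\eqref{eq:V}. The condition $Q<1/2$ says that this response does not pay for weak correlations.

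\section{Conclusion}
For a sparsity promoting function with monotonic elasticity and maximum elasticity $p\in(0,1)$, i.i.d.\ Gaussian matrices need $(c_G(p)+o(1))K\ln(N/K)$ measurements as $K,N/K\to\infty$. For $p\le1/2$, tree matrices need a strictly smaller leading constant.

We have not determined the best constant over all matrices. For small $p$ it lies between $0.372\,p$ and $1.608\,p$. We also do not know whether i.i.d.\ Gaussian matrices are suboptimal for every $p<1$. All our results concern global minimizers of $P_f$, and the effect of the correlations on numerical solvers is left open.

\appendix
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
Put $C_1=2+\sqrt{2h}$. Fix $\varepsilon\in(0,\delta)$ with
\begin{equation}\label{eq:eps}
(1+h)\varepsilon+4C_1^2\varepsilon^2/\delta\le\delta .
\end{equation}
Call a set $A$ of nodes \emph{closed} if it contains all ancestors of its elements. Write $\beta(A)=\sum_{\alpha\in A}\beta_\alpha$.

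\subsection{Discretization}
Let $\tau\in(0,1)$ and let $L$ be a positive integer. Given $\bv w$ and $\pi$ as in the lemma, the set $A=\{\alpha:\pi_\alpha>\tau\}$ is closed, and $|A|\le CK/\tau$.

On $A$, round $\pi_\alpha$ up to a multiple $\hat\pi_\alpha$ of $1/L$, and round $w_\alpha$ towards zero to a multiple $\hat w_\alpha$ of $1/L$. Put $\hat w_\alpha=0$ off $A$, and define
\[
\hat B(t)=\frac1K\sum_{\alpha\in A,\ \hat\pi_\alpha\le t}\frac{\hat w_\alpha^2}{\hat\pi_\alpha}.
\]
Then $\hat B(t)\le B(t)$ for all $t$. We claim that $\tau$ and $L$ can be chosen, depending only on $p,C,\varepsilon$, so that
\begin{equation}\label{eq:round}
\|\bv w-\hat{\bv w}\|_\infty\le\varepsilon,\qquad \|\bv w-\hat{\bv w}\|_1\le\varepsilon K,\qquad \hat B(1)\ge1-\varepsilon,\qquad |A|/L\le\varepsilon K .
\end{equation}
Off $A$, hypothesis 2 gives $|w_\alpha|\le(C\pi_\alpha)^{1/p}\le(C\tau)^{1/p}$. Hence
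\[
\sum_{\alpha\notin A}|w_\alpha|\le C^{1+1/p}\tau^{1/p-1}K,\qquad
\sum_{\alpha\notin A,\ \pi_\alpha>0}\frac{w_\alpha^2}{\pi_\alpha}\le C^{1+2/p}\tau^{2/p-2}K .
\]
Since $p<1$, these are arbitrarily small multiples of $K$ when $\tau$ is small. On $A$ we have
\[
\frac{\hat w_\alpha^2}{\hat\pi_\alpha}\ge\Big(1-\frac1{L\tau}\Big)\frac{w_\alpha^2}{\pi_\alpha}-\frac{2|w_\alpha|}{L\tau}.
\]
Moreover $\|\bv w\|_2^2\le K$ by hypothesis 3, so $\sum_{\alpha\in A}|w_\alpha|\le K\sqrt{C/\tau}$. Taking $L$ large after $\tau$ proves~\eqref{eq:round}.

The matrix $\bv\Gamma$ has $O(N)$ columns, hence at most $e^{K\Lambda+O(K)}$ submatrices with $K$ columns. Apply Lemma~\ref{lem:facts}(1) with $t=\sqrt{2hM}$. It shows that w.h.p.\ all these submatrices have norm at most $C_1$.

On this event, sorting any vector $\bv u$ by magnitude and splitting it into blocks of $K$ entries gives
\[
\|\bv{\Gamma u}\|_2\le C_1\big(\sqrt K\|\bv u\|_\infty+\|\bv u\|_1/\sqrt K\big).
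\]
Since $\bv{\Gamma w}=\bv0$, it follows from~\eqref{eq:round} that
\begin{equation}\label{eq:resid}
\|\bv\Gamma\hat{\bv w}\|_2^2\le4C_1^2\varepsilon^2K .
\end{equation}

\subsection{A union bound}
For $1\le l\le L$ put
\[
t_l=\frac lL,\qquad A_l=\{\alpha\in A:\hat\pi_\alpha\ge t_l\},\qquad R_l=\frac{\|\bv\Gamma\hat{\bv w}_{A_l}\|_2^2}K,\qquad b_l=\delta+\hat B(t_l).
\]
Also put $A_{L+1}=\emptyset$, $R_{L+1}=0$ and $b_0=\delta$. Each $A_l$ is closed. Define
\[
Y_l=\ln\frac{b_l}{b_{l-1}}+\frac1{t_l}\Big(\frac{R_{l+1}}{b_l}-\frac{R_l}{b_{l-1}}\Big).
\]
As a function of $\bv\Gamma$, the sum $Y_l+\dots+Y_L$ is determined by the following \emph{data}: the index $l$, the set $A_l$, the restrictions of $\hat{\bv w}$ and $\hat\pi$ to $A_l$, and the number $b_{l-1}$.

Fix such data, independently of $\bv\Gamma$. For $\bv\xi\sim N(\bv0,\bv I_M/M)$, $\bv e\in\R^M$, $D>0$ and $s\ge0$, Gaussian integration gives
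\[
\E\exp\Big(-\frac{M\|\bv e+\sqrt s\,\bv\xi\|_2^2}{2D}\Big)=\Big(\frac D{D+s}\Big)^{M/2}\exp\Big(-\frac{M\|\bv e\|_2^2}{2(D+s)}\Big).
\]
For $m\ge l$, apply this with
\[
\bv e=\frac{\bv\Gamma\hat{\bv w}_{A_{m+1}}}{\sqrt K},\qquad D=t_mb_{m-1},\qquad s=\frac{\|\hat{\bv w}_{A_m\setminus A_{m+1}}\|_2^2}K=t_m(b_m-b_{m-1}).
\]
It shows that $e^{MY_m/2}$ has conditional mean $1$ given $(\bv\xi_\alpha)_{\alpha\in A_{m+1}}$. Thus $\E e^{M(Y_l+\dots+Y_L)/2}=1$. By Markov's inequality and $M\ge2K\Lambda/h$, the inequality
\begin{equation}\label{eq:prefix}
Y_l+\dots+Y_L\le\frac hK\beta(A_l)+\varepsilon
\end{equation}
fails with probability at most $e^{-\Lambda\beta(A_l)}e^{-\varepsilon K\Lambda/h}$.

We now count the data. Consider closed sets $A'$ of size at most $CK/\tau$ with $k_j$ nodes at level $j$, and put $k_0=K$. Their number is at most
\[
\prod_{j=1}^n\binom{k_{j-1}d_j}{k_j}\le\prod_{j=1}^ne^{k_{j-1}}d_j^{k_j}\le e^{\Lambda\beta(A')+O(K)} .
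\]
There are $O(K^n)$ choices of $(k_j)$. Given the set, there are $e^{O(K)}$ choices for $\hat\pi$. There are also $e^{O(K)}$ choices for $\hat{\bv w}$, because $L\hat{\bv w}$ is an integer vector with $O(K)$ coordinates and squared norm at most $L^2K$. Finally, $b_{l-1}-\delta$ is a multiple of $1/(KL\cdot L!)$ in $[0,1]$, so it takes $O(K)$ values.

The total failure probability is therefore at most $e^{O(K)-\varepsilon K\Lambda/h}$, which tends to $0$. So w.h.p.\ \eqref{eq:prefix} holds for all data at once.

\subsection{Summing the inequalities}
Average~\eqref{eq:prefix} over $l=1,\dots,L$ and use~\eqref{eq:round}:
\[
\sum_{l=1}^Lt_lY_l\le\frac hK\sum_{\alpha\in A}\beta_\alpha\hat\pi_\alpha+\varepsilon\le\frac hK\sum_\alpha\beta_\alpha\pi_\alpha+(1+h)\varepsilon .
\]
On the left, the terms containing $R_l$ telescope. Summation by parts gives
\[
\sum_{l=1}^Lt_lY_l=\ln b_L-\frac1L\sum_{l=0}^{L-1}\ln b_l-\frac{R_1}\delta=\int_0^1\ln\frac{\delta+\hat B(1)}{\delta+\hat B(t)}\,dt-\frac{R_1}\delta .
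\]
Here $\delta+\hat B(1)\ge1$ and $\hat B\le B$. Also $R_1\le4C_1^2\varepsilon^2$ by~\eqref{eq:resid}. Together with~\eqref{eq:eps}, this proves~\eqref{eq:key}.\qed

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}
Put $h=2/c$, so that $hV<W$. Define
\[
t_0=(1-r)(1-\theta),\qquad b(t)=\theta\min\{1,(t/t_0)^{1/r}\},\qquad \kappa=\frac{r\,t_0^{1/r}}{(1-r)\theta}.
\]
Since $-\int_0^1\ln b(t)\,dt=\ln(1/\theta)+t_0/r=W$, monotone convergence lets us fix $\delta\in(0,1)$ with
\begin{equation}\label{eq:Wdelta}
W_\delta:=-\int_0^1\ln\big(b(t)+\sqrt\delta\big)\,dt-\sqrt\delta-\delta>hV .
\end{equation}
Suppose that a nonzero $\bv z\in\Null(\bv\Phi)$ and a set $S$ with $|S|=K$ satisfy
\begin{equation}\label{eq:bad}
\|\bv z_{S^c}\|_p^p\le\|\bv z_S\|_p^p .
\end{equation}
By Lemma~\ref{lem:reduce}(1), it suffices to derive a contradiction on the event of Lemma~\ref{lem:key}, for a constant $C$ that depends only on the fixed parameters.

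\subsection{Choice of the weights}
Let $\bv w\in\Null(\bv\Gamma)$ be given by~\eqref{eq:lift}. Call a node $\alpha$ \emph{marked} if $i\preceq\alpha$ for some $i\in S$. Give every marked node the weight $\pi_\alpha=1$. For an unmarked node put
\[
s_\alpha=\sum_{i\preceq\alpha}|z_i|,\qquad \pi'_\alpha=\Big(\frac{\kappa v_\alpha s_\alpha^2}{rh\beta_\alpha}\Big)^{p/2},\qquad \pi_\alpha=\min\{1,\pi'_\alpha\}.
\]
Ancestors of marked nodes are marked, and neither $s_\alpha$ nor $v_\alpha/\beta_\alpha$ increases from a parent to its child. So hypothesis 1 of Lemma~\ref{lem:key} holds.

If $\bv z$ is replaced by $\lambda\bv z$, then $B(1)$ depends continuously on $\lambda>0$. It tends to $0$ as $\lambda\to0$ and to $\infty$ as $\lambda\to\infty$. We rescale $\bv z$ so that $B(1)=1$, which is hypothesis 3.

The leaves in $S$ have weight $1$, so now $v_n\|\bv z_S\|_2^2\le K$. By~\eqref{eq:bad} and H\"older's inequality, $\|\bv z_{S^c}\|_p^p\le Kv_n^{-p/2}$. For every node define
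\[
T_\alpha=\sum_{i\preceq\alpha,\ i\notin S}|z_i|^p .
\]
On each level the $T_\alpha$ sum to $\|\bv z_{S^c}\|_p^p$. An unmarked node has $s_\alpha^p\le T_\alpha$ and $|w_\alpha|\le\sqrt{v_\alpha}\,s_\alpha$. There are at most $nK$ marked nodes. These facts give hypothesis 2, with $C$ depending only on $p,h,\theta$ and the profile. Thus~\eqref{eq:key} holds.

\subsection{Reduction to a sum over nodes}
The inequality $\ln u\le u-1$, with $u=(B+\delta)/(b+\sqrt\delta)$, gives
\[
-\ln(B+\delta)\ge-\ln(b+\sqrt\delta)+1-\frac Bb-\sqrt\delta\qquad\text{on }(0,1].
\]
Integrate this, and use~\eqref{eq:key} and $1=B(1)$. The result is
\begin{equation}\label{eq:sum}
KW_\delta\le\sum_{\alpha:\,\pi_\alpha>0}F_\alpha,\qquad F_\alpha=w_\alpha^2U(\pi_\alpha)+h\beta_\alpha\pi_\alpha,\qquad U(\pi)=\frac1\pi\Big(\int_\pi^1\frac{dt}{b(t)}-1\Big).
\end{equation}
Clearly $U(1)=-1$. For $\pi\le t_0$,
\[
\int_\pi^1\frac{dt}{b(t)}=\frac1\theta\Big(1-\frac{t_0}{1-r}\Big)+\kappa\pi^{1-1/r}=1+\kappa\pi^{1-1/r}.
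\]
For $\pi\ge t_0$, the derivative of $\pi U(\pi)$ is $-1/\theta$. This is at most $-(t_0/\pi)^{1/r}/\theta$, which is the derivative of $\kappa\pi^{1-1/r}$. Hence $U(\pi)\le\kappa\pi^{-1/r}$ on all of $(0,1]$.

Put $a=(1+r)h^{1-p/2}(\kappa/r)^{p/2}$. An unmarked node with $s_\alpha>0$ satisfies
\[
F_\alpha\le v_\alpha s_\alpha^2\,\kappa\,(\pi'_\alpha)^{-1/r}+h\beta_\alpha\pi'_\alpha=(1+r)h\beta_\alpha\pi'_\alpha=a\eta_\alpha s_\alpha^p\le a\eta_\alpha T_\alpha .
\]
The first inequality remains true when $\pi'_\alpha>1$, because $U(1)<0$. A marked node has $F_\alpha=h\beta_\alpha-w_\alpha^2$.

The sum of $\eta_\alpha T_\alpha$ over all nodes is $\eta\|\bv z_{S^c}\|_p^p$. So \eqref{eq:bad} and~\eqref{eq:sum} give
\begin{equation}\label{eq:marked}
KW_\delta\le a\eta\sum_{i\in S}|z_i|^p+\sum_{\alpha\text{ marked}}\big(h\beta_\alpha-w_\alpha^2-a\eta_\alpha T_\alpha\big).
\end{equation}

\subsection{Charging the marked nodes}
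Divide the term of each marked node equally among the elements of $S$ below it. Fix $i\in S$. The ancestors that $i$ shares with another element of $S$ are those at levels $1,\dots,k$, for some $0\le k<n$. There are three kinds of charge to $i$.
\begin{itemize}
\item A level $j\le k$ contributes at most $h\beta_j/2$.
\item The leaf $i$ contributes $h\beta_n-v_nz_i^2$.
\item Let $k<j<n$ and $\alpha=\alpha_j(i)$. The other leaves below $\alpha$ lie outside $S$, so their magnitudes sum to at most $T_\alpha^{1/p}$. With $y_j=\min\{|z_i|,T_\alpha^{1/p}\}$, this level contributes at most $h\beta_j-v_j(|z_i|-y_j)^2-a\eta_jy_j^p$.
\end{itemize}
The share of $i$ in the right side of~\eqref{eq:marked} is therefore at most
\[
h\Big(1-\frac12\sum_{j\le k}\beta_j\Big)+a\eta|z_i|^p-v_nz_i^2-\sum_{k<j<n}\big(v_j(|z_i|-y_j)^2+a\eta_jy_j^p\big).
\]
Define $\sigma>0$ by $a\sigma^p=\frac2p\sigma^2$. Then
\[
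\sigma^2=(pa/2)^{1+r}=h\,r^{1+r}(\kappa/r)^r=h\chi(1-\theta)\theta^{-r}=hQ .
\]
Writing $|z_i|=\sigma x$ and rescaling each $y_j$ by $\sigma$, we see from~\eqref{eq:V} that the share is at most $hV_k\le hV$. Summing over $S$ gives $W_\delta\le hV$, which contradicts~\eqref{eq:Wdelta}.\qed

\section{Proof of part 2 of Theorem~\ref{thm:gauss}}\label{app:gauss}
Deleting rows only enlarges the null space. We may therefore assume that $M=\lfloor cK\Lambda\rfloor$, and that the entries have variance $1/M$. Put $h=2/c>h_p$ and $\rho=\rho_p$.

Since $M=o(N)$, we can reserve the following disjoint sets of columns:
\begin{itemize}
\item $K$ groups of $d=\lfloor N/(2K)\rfloor$ columns;
\item $M$ groups of $d'=\lfloor N/(4M)\rfloor$ columns, where $\ln d'\sim\Lambda$;
\item one set $T$ of $4M$ columns.
\end{itemize}
We construct a null vector to which Lemma~\ref{lem:reduce}(2) applies.

\subsection{The $K$ large entries}
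For a set $S$ containing one column from each of the first $K$ groups, put $\bv X_S=K^{-1/2}\sum_{i\in S}\bv\phi_i$. Let $H$ be the number of such sets with $\|\bv X_S\|_2^2\le\rho$.

Suppose $|S\cap S'|=tK$. For every $\lambda\ge0$, the Chernoff bound gives
\[
\PP\big(\|\bv X_S\|_2^2+\|\bv X_{S'}\|_2^2\le2\rho\big)\le e^{M\lambda\rho}\big(1+2\lambda+(1-t^2)\lambda^2\big)^{-M/2}.
\]
Take $\lambda=su/2$, where $s=2-t\in[1,2]$ and $u=1/\rho-1$. Since $s(1+t)\ge2$, Taylor's theorem gives
\[
1+2\lambda+(1-t^2)\lambda^2\ge1+su+\frac{s(s-1)}2u^2\ge(1+u)^s .
\]
The probability above is thus at most $e^{-(2-t)Mh_p/2}$.

Put $\mu=d\,e^{-Mh_p/(2K)}$. Since $ch_p<2$, eventually $\mu\ge1$. Then
\[
\E H^2\le\sum_{k=0}^K\binom Kk\mu^{2K-k}\le2^K\mu^{2K}.
\]
By Lemma~\ref{lem:facts}(3), $\E H=\mu^Ke^{o(M)}$. As $K=o(M)$, we obtain $\PP(H>0)\ge(\E H)^2/\E H^2\ge e^{-o(M)}$.

The quantity $\min_S\|\bv X_S\|_2$ is an $M^{-1/2}$-Lipschitz function of the standardized entries. By Lemma~\ref{lem:facts}(2), the last bound forces its mean to be at most $\sqrt\rho+o(1)$. A second use of that lemma shows that w.h.p.\ the minimizing set $S$ satisfies
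\begin{equation}\label{eq:head}
\|\bv e_0\|_2^2\le(\rho+o(1))K,\qquad\text{where }\ \bv e_0=\sum_{i\in S}\bv\phi_i .
\end{equation}

\subsection{The geometric tail}
Put $\zeta=(1-r)\sqrt{h/K}$. For $j=1,\dots,M$, let $\bv\phi_{i_j}$ be the column in the $j$th of the $M$ groups that has the largest inner product with $\bv e_{j-1}$. Set
\[
\bv e_j=\bv e_{j-1}-\zeta\|\bv e_{j-1}\|_2\,\bv\phi_{i_j}.
\]
By rotation invariance, the ratios $\omega_j=\|\bv e_j\|_2^2/\|\bv e_{j-1}\|_2^2$ are i.i.d.\ and independent of $\bv e_0$. They have the law of
\[
\omega=1-\frac{2\zeta G}{\sqrt M}+\zeta^2\,\frac{G^2+G'}M .
\]
Here $G$ is the maximum of $d'$ standard normal variables, and $G'$ is an independent chi-square variable with $M-1$ degrees of freedom. Since $2\Lambda/M\sim h/K$, Lemma~\ref{lem:facts}(4) gives
\[
m:=\E\omega=1-\big(1-r^2+o(1)\big)\frac hK,\qquad \E(\omega-1)^2=O(K^{-2}).
\]

Let $P_j=m^{-j}\omega_1\cdots\omega_j$, with $P_0=1$. It has mean $1$ and variance $(1+O(K^{-2}))^j-1$. So $\E|P_j-1|=O(K^{-1/4})$ for $j\le K^{3/2}$, and $\E|P_j-1|\le2$ for all $j$. The numbers $m^{jp/2}$ sum to $O(K)$, and those with $j>K^{3/2}$ sum to $o(1)$. Hence
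\[
\E\sum_{j<M}m^{jp/2}|P_j-1|=o(K).
\]
Using $P_j^{p/2}\le1+|P_j-1|$ and Markov's inequality, we find that w.h.p.
\[
\sum_{j<M}\frac{\|\bv e_j\|_2^p}{\|\bv e_0\|_2^p}\le\frac1{1-m^{p/2}}+o(K)=\frac{(1+o(1))K}{r(1-r)h}.
\]
Now $\chi^{1-p/2}=r(1-r)^{1-p}$ and $\rho^{p/2}=(\chi h_p)^{1-p/2}$. Combining these with~\eqref{eq:head} gives, w.h.p.,
\begin{equation}\label{eq:tail}
\sum_{j<M}\big(\zeta\|\bv e_j\|_2\big)^p\le(1+o(1))\,\frac{\rho^{p/2}K}{r(1-r)^{1-p}h^{1-p/2}}=(1+o(1))\Big(\frac{h_p}h\Big)^{1-p/2}K .
\end{equation}

\subsection{Cancelling the last residual}
We have $\E(\omega_1\cdots\omega_M)=m^M=e^{-(2(1-r^2)+o(1))\Lambda}$. So w.h.p.\ $\|\bv e_M\|_2^2\le Ke^{-(1-r^2)\Lambda}$.

By Lemma~\ref{lem:facts}(1), w.h.p.\ the $M\times4M$ submatrix indexed by $T$ has all its singular values at least $1/2$. There is then a vector $\bv u$ supported on $T$ with $\bv{\Phi u}=\bv e_M$ and $\|\bv u\|_2\le2\|\bv e_M\|_2$. It satisfies
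\[
\|\bv u\|_p^p\le(4M)^{1-p/2}\|\bv u\|_2^p=O\big(K\Lambda e^{-p(1-r^2)\Lambda/2}\big)=o(K).
\]

Let $\bv z$ equal $1$ on $S$, $-\zeta\|\bv e_{j-1}\|_2$ at each $i_j$, $-\bv u$ on $T$, and $0$ elsewhere. Then $\bv{\Phi z}=\bv0$ and $\|\bv z_S\|_p^p=K$. By~\eqref{eq:tail} and $h>h_p$, w.h.p.\ $\|\bv z_{S^c}\|_p^p<K$. Lemma~\ref{lem:reduce}(2) completes the proof.\qed

\end{document}
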